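\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\lud}{\mathrm{l.u.d.}}
\newcommand{\uud}{\mathrm{u.u.d.}}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
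\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\pr}{pr}

\title{Gabor phase retrieval below the Nyquist rate:\\ trading time samples for frequency bins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function with spectrum in $[-B,B]$ is known to be determined, up to a global phase, by the modulus of its Gabor transform in two frequency bins, each sampled at the rate $4B$. We show that additional bins allow a proportional reduction of this rate. For $N$ equispaced bins with arbitrary spacing, a periodic set of sampling times of density $O(B/N)$ suffices. For bins with spacing at most $\delta(\varepsilon)/B$, the density $(1+\varepsilon)4B/\lfloor N/2\rfloor$ suffices, whereas every periodic set of density less than $4B/\lfloor N/2 \rfloor$ fails. The results hold for Fourier transforms in $L^p([-B,B])$, for all $p\in[1,\infty]$.
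\end{abstract}

\section{Introduction}

The \emph{Gabor transform} of a signal $f$ is
\[
    \calG f (x,\omega) := 2^{1/4} \int_\bbR f(t) \rme^{-\pi(t-x)^2} \rme^{-2\pi\rmi t \omega} \dd t, \qquad (x,\omega) \in \bbR^2.
\]
Its modulus does not see a constant phase factor, so we write $f\sim g$ if $f=\rme^{\rmi\alpha}g$ for some $\alpha\in\bbR$. \emph{Sampled Gabor phase retrieval} asks which discrete sets of values of $\abs{\calG f}$ determine $f$ modulo $\sim$. We study product sets $X\times\Omega$ of \emph{sampling times} $X$ and \emph{frequency bins} $\Omega$, and signals in the Paley--Wiener spaces
\[
    \PW_B^p := \calF L^p([-B,B]), \qquad B>0,\ p\in[1,\infty].
\]
Some restriction on the signals is natural, since no lattice works for all of $L^2(\bbR)$ \cite{AW}.

Grohs and Liehr \cite{GL} proved uniqueness in $\PW_B^4$ from samples on $\frac1{4B}\bbZ\times\bbZ$. Wellershoff \cite[Theorem~3.1]{W1} obtained it in every $\PW_B^p$, for uniformly discrete $X$ of lower uniform density greater than $4B$ and for $\Omega$ with $\sum_{\omega\in\Omega\setminus\{0\}}\abs\omega^{-1}=\infty$. He later showed, for $p=2$, that $X=\frac1{4B}\bbZ$ and any two bins are enough \cite{W2}. Other windows and higher dimensions are treated in \cite{GLS}, and the rate $4B$ in two bins reappears in recent work on the Morlet wavelet \cite{LNWZ}.

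In these results, $X$ is a set of uniqueness for functions with spectrum in $[-2B,2B]$. This is also true of the highly irregular sets of density zero in \cite[Theorem~1.12]{GLS}. It allows one to recover $\abs{\calG f(\cdot,\omega)}^2$ one bin at a time, and it is the reason for the rate $4B$. With infinitely many bins, one can instead recover $\abs{\calG f}$ on vertical lines and use the theorems on parallel lines in \cite{CLS,L,W3}. There are also uniformly discrete sets, spread over the time-frequency plane, which work for all of $L^2(\bbR)$ \cite{DGLT}. None of these approaches applies when $\Omega$ is finite and $X$ is periodic of density less than $4B$. We show that uniqueness persists far into this range, and we determine how far.

\begin{theorem}\label{thm:simple}
    There is an absolute constant $C_0$ with the following property. Let $p\in[1,\infty]$, $B,c>0$ and $N\geq2$. There exists a periodic set $X\subset\bbR$ of density $D(X)\leq C_0B/N$ for which the following are equivalent for $f,g\in\PW_B^p$:
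    \begin{enumerate}
        \item $f\sim g$,
        \item $\abs{\calG f}=\abs{\calG g}$ on $X\times\{c,2c,\dots,Nc\}$.
    \end{enumerate}
    For every $\varepsilon>0$ there is a $\delta>0$, depending only on $\varepsilon$, such that for $c\leq\delta/B$ one can take $X$ to be a union of two arithmetic progressions with
    \[
        D(X)\leq(1+\varepsilon)\,\frac{4B}{\lfloor N/2\rfloor}.
    \]
    Whatever the value of $c$, the equivalence fails for every periodic $X$ with $D(X)<4B/\lfloor N/2\rfloor$.
\end{theorem}

Both hypotheses of \cite[Theorem~3.1]{W1} can therefore be given up at once: finitely many bins permit an arbitrarily low rate in time. Six close bins already take us below the Nyquist rate $2B$, where a single bin would not determine $f$ even if its phases were known. For even $N$, the critical total rate $N\cdot D(X)$ is four times the Nyquist rate. This is the rate attained for $N=2$ in \cite{W2}, and approached with specially designed modulations in \cite{PYB}. It corresponds to the roughly $4n$ measurements needed in $\bbC^n$ \cite{HMW}.

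Our theorems also cover nonperiodic times and many sets of bins which are not equispaced. Two limitations should be noted. The sharp constant is obtained only for closely spaced bins. For nonperiodic $X$, our lower bound is $4B/N$, which has the right order but a smaller constant.

\paragraph{Outline} Section~\ref{sec:prelim} restates the problem for entire functions and develops local growth estimates. Its central result is Lemma~\ref{lem:local}: if two moduli agree at two close times and in $N$ close bins, then a certain function associated with a \emph{single} bin has about $N$ zeros nearby, in the sense of Riesz mass.

In Section~\ref{sec:main}, we count these zeros to obtain the sharp rate. We then treat arbitrary spacings with a contour integral, prove the lower bounds, and transfer the results to compactly supported signals.

\paragraph{Notation} The Fourier transform is $\calF f(\xi)=\int f(t)\rme^{-2\pi\rmi t\xi}\dd t$. The lower and upper uniform densities $\lud(X)$ and $\uud(X)$ are the limits, as $r\to\infty$, of the infimum and the supremum over $t$ of $\abs{X\cap[t,t+r]}/r$. A \emph{periodic set} is a finite union of translates of some $T\bbZ$; its two densities have a common value $D(X)$. We write $\bbD_r:=\{z\in\bbC:\abs z\leq r\}$ and $A^*(z):=\overline{A(\bar z)}$. For an entire function $A$ of one or two variables, $\norm A_r$ is the maximum of $\abs A$ on $\bbD_r$ or $\bbD_r^2$. Zeros are counted with multiplicity. The letter $C$ denotes positive absolute constants, which may change from one occurrence to the next.

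\section{Preliminaries}\label{sec:prelim}

\subsection{From signals to entire functions}

To $f\in\PW_B^p$ we associate
\[
    F(z):=\int_{-B}^B\overline{\calF f(\xi)}\,\rme^{-\pi\xi^2}\rme^{-2\pi\rmi\xi z}\dd\xi,\qquad z\in\bbC.
\]
The map $f\mapsto F$ is a conjugate-linear bijection of $\PW_B^p$, and both $F$ and $F'$ are $O(\rme^{2\pi B\abs{\Im z}})$. Fourier inversion and Fubini's theorem give
\begin{equation}\label{eq:reduction}
    \abs{\calG f(x,\omega)}=2^{1/4}\rme^{-\pi\omega^2}\abs{F(x+\rmi\omega)}.
\end{equation}
Our question is thus whether $\abs F=\abs G$ on $X+\rmi\Omega$ implies $F\sim G$, for $F,G\in\PW_B^p$. In this form it is invariant under complex translations. We may also divide all lengths by a positive number if we multiply $B$ by the same number.

Let $v\not\equiv-\infty$ be subharmonic, with Riesz measure $\mu=\frac1{2\pi}\nabla^2v$ and with mean $m_v(r)$ on the circle $\abs z=r$. Jensen's formula reads
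\begin{equation}\label{eq:jensen}
    m_v(r_2)-m_v(r_1)=\int_{r_1}^{r_2}\mu(\bbD_t)\frac{\dd t}t.
\end{equation}
As the mean of $\abs{\Im z}$ on $\abs z=L$ is $2L/\pi$, it follows that
\begin{equation}\label{eq:count}
    v(z)\leq2\pi B\abs{\Im z}+O(1)\quad\implies\quad\liminf_{L\to\infty}\frac{\mu(\bbD_L)}L\leq4B.
\end{equation}

\begin{lemma}\label{lem:independent}
    Let $\Omega$ be finite and $\abs\Omega\cdot\lud(X)>2B$. If $F,G\in\PW_B^p$ have the same modulus on $X+\rmi\Omega$ and $F\not\sim G$, then $F$ and $G$ are linearly independent.
\end{lemma}

\begin{proof}
    Otherwise we may assume that $F\neq0$ and $G=\tau F$ with $\abs\tau\neq1$. Then $F$ vanishes on $X+\rmi\Omega$, which contradicts \eqref{eq:count} for $v=\log\abs F$.
\end{proof}

\subsection{Doubling estimates}

Let $n\geq1$. We call an entire function $A\not\equiv0$ \emph{$n$-doubling at scale $r$} if $\norm A_{8r}\leq\rme^n\norm A_r$. By the three circles theorem, it is then $n$-doubling at all smaller scales. The next lemma collects standard facts.

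\begin{lemma}\label{lem:doubling}
    Let $A$ be $n$-doubling at scale $r$.
    \begin{enumerate}
        \item On $\bbD_{4r}$ we have $A=P\rme^\varphi$, where $P$ is a polynomial of degree at most $Cn$, and $\varphi$ is holomorphic with $\abs{\varphi'}\leq Cn/r$.
        \item The averages of $\log^+(\norm A_r/\abs A)$ and of $r\abs{A'/A}$ over $\bbD_{2r}$ are at most $Cn$.
        \item The inequality $\abs{A(z)}\geq\rme^{-Cn}\norm A_r$ holds at some point of each segment of length $r/2$ in $\bbD_{4r}$. There is also a $\rho\in[r,2r]$ such that it holds for all $z\in\bbD_{4r}$ with $\abs z=\rho$ or $\abs{\Re z}=\rho$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    Let $r=1$ and $\norm A_1=\abs{A(z_0)}=1$ with $z_0\in\bbD_1$. Put $P(z)=\prod(z-a_k)$, where the $a_k$ are the zeros of $A$ in $\bbD_5$. Jensen's formula on the disc of radius $7$ about $z_0$ gives $\deg P\leq Cn$. We have $\abs P\geq1$ on $\abs z=8$ and $\abs{P(z_0)}\leq6^{\deg P}$. Hence $n-\log\abs{A/P}$ is nonnegative and harmonic on $\bbD_5$, and at most $Cn$ at $z_0$. By Harnack's inequality, this function and its gradient are bounded by $Cn$ on $\bbD_4$. This proves item~1, and it shows that on $\bbD_4$
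    \[
        -\log\abs{A(z)}\leq Cn+\sum_k\log^+\frac1{\abs{z-a_k}},\qquad
        \abs{\frac{A'(z)}{A(z)}}\leq Cn+\sum_k\frac1{\abs{z-a_k}}.
    \]
    Averaging over $\bbD_2$ gives item~2, and averaging the first inequality over a segment gives the first part of item~3. For the last part, bound $\abs{z-a_k}$ from below by $\bigl\lvert\rho-\abs{a_k}\bigr\rvert$ or $\bigl\lvert\rho-\abs{\Re a_k}\bigr\rvert$, and average the sum of the two resulting bounds over $\rho\in[1,2]$.
\end{proof}

To pass from one large disc to most small discs, we use the following special case of a theorem of Mattila and Melnikov.

\begin{theorem}[\cite{MM}]\label{thm:MM}
    For $a_1,\dots,a_m\in\bbC$, a line $\calL\subset\bbC$ and $K>0$, the set of $\zeta\in\calL$ with
    \begin{equation}\label{eq:cauchymax}
        \sup_{t>0}\ \Bigl\lvert\sum_{\abs{\zeta-a_k}\geq t}\frac1{\zeta-a_k}\Bigr\rvert>K
    \end{equation}
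    has length at most $Cm/K$.
\end{theorem}

\begin{lemma}\label{lem:growth}
    Let $A$ be $n$-doubling at scale $r$ and let $K>0$. Let $\calL$ be the real or the imaginary axis, and $\pr$ the orthogonal projection onto $\calL$. There is a set $\calE\subset\calL$ of length at most $Cn/K$ such that, for every $z_0\in(\calL\cap\bbD_r)\setminus\calE$,
    \begin{enumerate}
        \item $\abs{A(z)}\leq\rme^{K\abs{z-z_0}}\abs{A(z_0)}$ for all $z\in\bbD_{4r}$,
        \item $\abs{A(z)}\geq\rme^{-K\abs{z-z_0}}\abs{A(z_0)}$ for all $z\in\bbD_{4r}$ with $\pr z\notin\calE$,
        \item for all $t>0$, at most $Kt$ zeros $a\in\bbD_{4r}$ of $A$ satisfy $\abs{\pr a-z_0}\leq t$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    It suffices to prove the three items with $CK$ in place of $K$. If $K\leq n/r$, take $\calE=\calL\cap\bbD_r$. Otherwise write $A=P\rme^\varphi$ as in Lemma~\ref{lem:doubling}, so that $\abs{\varphi'}\leq CK$. It remains to treat $P$, whose zeros we call $a_k$.

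    Let $\calE$ consist of the $\zeta\in\calL$ which satisfy \eqref{eq:cauchymax}, or for which more than $Kt$ of the points $\pr a_k$ lie within distance $t$ of $\zeta$, for some $t>0$. By Theorem~\ref{thm:MM} and the Hardy--Littlewood maximal inequality, $\calE$ has length at most $Cn/K$. Item~3 holds by definition.

    Put $s=\abs{z-z_0}>0$ and split the sum
    \[
        \log\abs{\frac{P(z)}{P(z_0)}}=\sum_k\log\abs{1+\frac{z-z_0}{z_0-a_k}}.
    \]
    By Taylor expansion, the terms with $\abs{z_0-a_k}\geq2s$ have a sum of modulus at most
    \[
        Ks+s^2\sum_{\abs{z_0-a_k}\geq2s}\abs{z_0-a_k}^{-2}\leq Ks+s^2\int_{2s}^\infty\frac{2Kt}{t^3}\dd t=2Ks.
    \]
    Each remaining term equals $\log^+(3s/\abs{z_0-a_k})-\log^+(3s/\abs{z-a_k})$. For any $w$ with $\pr w\notin\calE$,
    \[
        \sum_k\log^+\frac{3s}{\abs{w-a_k}}=\int_0^{3s}\abs{\{k:\abs{w-a_k}\leq t\}}\frac{\dd t}t\leq3Ks.
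    \]
    The choice $w=z_0$ gives item~1, and $w=z$ gives item~2.
\end{proof}

\begin{corollary}\label{cor:typical}
    Let $A\not\equiv0$ be entire with $A(z)=O(\rme^{4\pi B\abs z})$, and let $K>0$. For all large $L$, we have
    \[
        \abs{A(x+z)}\leq\rme^{K\abs z}\abs{A(x)},\qquad z\in\bbD_L,
    \]
    for all $x\in[-L,L]$ outside an exceptional set of length at most $CBL/K$.
\end{corollary}

\begin{proof}
    For large $L$, the function $A$ is $33\pi BL$-doubling at scale $L$. Apply Lemma~\ref{lem:growth} on the real axis.
\end{proof}

\subsection{Moduli on two close lines}\label{ssec:twolines}

Let $F,G$ be linearly independent entire functions, and put
\[
    W:=FG'-F'G,\qquad H(z,w):=F(z)F^*(w)-G(z)G^*(w).
\]
Neither function vanishes identically, and $H(z,\bar z)=\abs{F(z)}^2-\abs{G(z)}^2$. Write $\Delta_sA(z):=(A(z+s)-A(z))/s$ and $\Delta_0A:=A'$. On functions of two variables, $\Delta_s$ acts in the first variable. Because $H$ has rank two, it is controlled by its values on two close complex lines.

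\begin{lemma}\label{lem:twolines}
    There is an absolute constant $c_1\in(0,1)$ with the following property. If $F$ and $W$ are $n$-doubling at scale $16r$, if $\sigma\in\{-1,1\}$, and if $s\in\bbR$ satisfies $\abs s\leq c_1r/n$, then
    \[
        \norm H_{8r}\leq\rme^{Cn}\max_{z\in\bbD_{2r}}\bigl(\abs{H(z,\sigma z)}+r\abs{(\Delta_sH)(z,\sigma z)}\bigr).
    \]
\end{lemma}

\begin{proof}
    Let $r=1$ and call the maximum $\eta$. Choose a basis $A_1,A_2$ of the span of $F$ and $G$ such that $A_1=F/\norm F_1$ and $W_0:=A_1A_2'-A_1'A_2=W/\norm W_1$. By Lemma~\ref{lem:doubling}, $\abs{A_1}\geq\rme^{-Cn}$ on some circle about $0$ of radius between $16$ and $32$. After subtracting a multiple of $A_1$, we may assume that $A_2$ has a zero on this circle. Integrating $(A_2/A_1)'=W_0/A_1^2$ along the circle and using the maximum principle, we get
    \begin{equation}\label{eq:basis}
        \norm{A_1}_{16},\ \norm{A_2}_{16}\leq\rme^{Cn}.
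    \end{equation}

    Consider the discrete Wronskian $W_s:=A_1\Delta_sA_2-A_2\Delta_sA_1$. If $A_1$ has no zero on the segment $[z,z+s]$, then
    \[
        W_s(z)=A_1(z)A_1(z+s)\int_0^1\frac{W_0}{A_1^2}(z+\tau s)\dd\tau.
    \]
    Item~2 of Lemma~\ref{lem:doubling} and Fubini's theorem provide a $z\in\bbD_1$ with
    \[
        \log^+\frac1{\abs{W_0(z)}}+\int_0^1\left(\abs{\frac{W_0'}{W_0}}+2\abs{\frac{A_1'}{A_1}}\right)(z+\tau s)\dd\tau\leq Cn.
    \]
    In particular, $A_1$ and $W_0$ have no zero on $[z,z+s]$. If $c_1$ is small, the logarithms of $A_1$ and of $W_0/A_1^2$ vary by at most $1/4$ on this segment. Hence $\abs{W_s(z)}\geq\frac14\abs{W_0(z)}\geq\rme^{-Cn}$. By \eqref{eq:basis}, $W_s$ is therefore $Cn$-doubling at scale $1$. So $\abs{W_s}\geq\rme^{-Cn}$ on some circle $\abs z=\rho$ with $\rho\in[1,2]$.

    Now write $H(z,w)=A_1(z)T_1^*(w)+A_2(z)T_2^*(w)$, with $T_1,T_2$ in the span of $A_1,A_2$. Cramer's rule gives
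    \begin{align*}
        W_s(z)T_1^*(w)&=H(z,w)\Delta_sA_2(z)-A_2(z)\Delta_sH(z,w),\\
        W_s(z)T_2^*(w)&=A_1(z)\Delta_sH(z,w)-H(z,w)\Delta_sA_1(z).
    \end{align*}
    Taking $w=\sigma z$ and $\abs z=\rho$, we find $\norm{T_k}_1\leq\rme^{Cn}\eta$. If $T_k=\alpha A_1+\beta A_2$, then $\alpha W_0=T_kA_2'-T_k'A_2$ and $\beta W_0=A_1T_k'-A_1'T_k$. Since $\norm{W_0}_{1/8}\geq\rme^{-n}$, Cauchy's estimates yield $\abs\alpha,\abs\beta\leq\rme^{Cn}\eta$. The lemma follows from \eqref{eq:basis}.
\end{proof}

Put $h(x,y):=H(x+\rmi y,x-\rmi y)$. We record $h$ and its normal derivative along the real axis in the entire functions
\[
    h_0(z):=h(z,0)=H(z,z),\qquad h_1(z):=\partial_yh(z,0)=\rmi(\partial_1H-\partial_2H)(z,z),
\]
and we consider the subharmonic function
\begin{equation}\label{eq:v}
    v:=\tfrac12\log\bigl(\abs{h_0}^2+\abs{h_1}^2\bigr)
\end{equation}
with Riesz measure $\mu$. This construction commutes with real translations.

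\begin{lemma}\label{lem:local}
    For all $\varepsilon\in(0,1)$ and $K\geq1$ there is a $\delta\in(0,1)$ such that the following holds for all $N\geq2$. Let $\Omega\subset[-\delta,\delta]$ have $N$ elements and let $t\in\bbR$ satisfy $0<\abs t\leq\delta^2/N$. Suppose that $F$ and $W$ are $KN$-doubling at scale $16$, and that $\abs F=\abs G$ on $\{0,t\}+\rmi\Omega$. Then $v\not\equiv-\infty$ and
    \[
        \mu(\bbD_4)\geq(1-\varepsilon)N',\qquad N':=2\lfloor N/2\rfloor.
    \]
\end{lemma}

\begin{proof}
    Put $n=KN$ and normalise $\norm H_8=1$, so that $v\leq C$ on $\bbD_4$. We have $2\partial_1H(z,z)=h_0'(z)-\rmi h_1(z)$. Lemma~\ref{lem:twolines} with $r=1$, $\sigma=1$ and $s=0$ thus gives the first of the inequalities
    \begin{equation}\label{eq:outer}
        \max_{\bbD_3}v\geq-Cn,\qquad m_v(4)\geq-Cn.
    \end{equation}
    The second follows because $v$ lies below its Poisson integral in $\bbD_4$, and the Poisson kernel is at least $1/7$ at points of $\bbD_3$.

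    Next we use the samples. The functions
    \[
        k_0(z):=H(z,-z),\qquad k_1(z):=\frac{H(t+z,t-z)-H(z,-z)}t
    \]
    are bounded by $C$ on $\bbD_4$ and vanish on $\rmi\Omega$. Dividing out these zeros shows that both are bounded by $C(2\delta)^N$ on $\bbD_{4\delta}$. Since $H(z+2t,-z)=k_0(z+t)+tk_1(z+t)$, we have
    \[
        2(\Delta_{2t}H)(z,-z)=k_1(z+t)+\Delta_tk_0(z).
    \]
    On $\bbD_{2\delta}$, this has modulus at most $C(2\delta)^N/\delta$. If $\delta\leq c_1/(2K)$, then Lemma~\ref{lem:twolines} applies with $r=\delta$, $\sigma=-1$ and $s=2t$, and gives $\norm H_{8\delta}\leq\rme^{Cn}\delta^N$. Therefore $v\leq Cn+(N-1)\log\delta$ on $\bbD_\delta$. By \eqref{eq:jensen} and \eqref{eq:outer},
    \[
        \mu(\bbD_4)\geq\frac{m_v(4)-m_v(\delta)}{\log(4/\delta)}\geq N-1-\frac{CKN}{\log(4/\delta)}.
    \]
    For small $\delta$, this proves the lemma simultaneously for all $N\geq2/\varepsilon$.

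    Finitely many values of $N$ remain, so we may fix one. Suppose that there are counterexamples $H_\nu$, normalised as above, with $\delta_\nu\to0$. A subsequence converges locally uniformly in the interior of $\bbD_8^2$. From now on $H$ denotes the limit, and $h,h_0,h_1$ are derived from it. By \eqref{eq:outer}, $H\not\equiv0$. Passing to the limit in $k_0$ and $k_1$ gives
    \begin{equation}\label{eq:confluent}
        h(0,y)=O(y^N),\qquad\partial_xh(0,y)=O(y^N),\qquad y\to0.
    \end{equation}

    Write $H(z,w)=\sum c_{jk}z^jw^k$. The matrix $(c_{jk})$ is Hermitian and has rank at most two, as these properties survive limits. Let $m$ be the least value of $j+k$ with $c_{jk}\neq0$. Three nonzero entries with $j+k=m$ would form the diagonal of an invertible triangular $3\times3$ submatrix. So there are at most two, and they are placed symmetrically. In polar coordinates $x+\rmi y=\rho\rme^{\rmi\theta}$, the lowest order term of $h$ is therefore
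    \[
        \rho^mT(\theta),\qquad T(\theta)=b\cos(l\theta-\theta_0)\not\equiv0,
    \]
    where $l$ is an integer of the same parity as $m$.

    If $m<N$, then \eqref{eq:confluent} gives $T(\pi/2)=T'(\pi/2)=0$, which is impossible. Hence $m\geq N$, so that $h_0(z)=O(z^N)$ and $h_1(z)=O(z^{m-1})$. If $m=N$ is even, then \eqref{eq:confluent} still gives $T'(\pi/2)=0$. As $l$ is even, this implies $T'(0)=0$ and thus $h_1(z)=O(z^N)$. In every case, $h_0$ and $h_1$ are $O(z^{N'})$.

    Consequently $\limsup_\nu m_{v_\nu}(\rho)\leq N'\log\rho+O(1)$ for $0<\rho<1$, with $O(1)$ independent of $\rho$. By \eqref{eq:jensen} and \eqref{eq:outer},
    \[
        \liminf_{\nu\to\infty}\mu_\nu(\bbD_4)\geq\frac{N'\log(1/\rho)-O(1)}{\log(4/\rho)}.
    \]
    The right-hand side tends to $N'$ as $\rho\to0$, which is a contradiction.
\end{proof}

\section{Main results}\label{sec:main}

We begin with the sharp rate. The bins may be placed arbitrarily in an interval whose length is proportional to their number, and the sampling times come in pairs.

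\begin{theorem}[Main result: the sharp rate]\label{thm:sharp}
    For every $\varepsilon\in(0,\frac1{10}]$ there is a $\delta>0$ with the following property. Let $p\in[1,\infty]$ and $B>0$. Let $\Omega\subset\bbR$ have $N\geq2$ elements and $\diam\Omega\leq\delta N/B$. Let $Y\subset\bbR$ have gaps of length at least $\varepsilon N/B$, and let
    \[
        X=\bigcup_{y\in Y}\{y,y+t_y\},\qquad0<\abs{t_y}\leq\frac\delta B,\qquad\lud(X)\geq(1+\varepsilon)\frac{4B}{\lfloor N/2\rfloor}.
    \]
    For $f,g\in\PW_B^p$, the following are equivalent:
    \begin{enumerate}
        \item $f\sim g$,
        \item $\abs{\calG f}=\abs{\calG g}$ on $X\times\Omega$.
    \end{enumerate}
\end{theorem}

\begin{proof}
    Suppose that item~2 holds and item~1 fails. By Lemma~\ref{lem:independent}, the associated functions $F,G$ are linearly independent, and we use the notation of Section~\ref{ssec:twolines}. Translate so that $0\in\Omega$, and dilate so that $B=\varepsilon N/10$. The gaps of $Y$ are then at least $10$, and
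    \begin{equation}\label{eq:scaled}
        \diam\Omega\leq\frac{10\delta}\varepsilon,\qquad\abs{t_y}\leq\frac{10\delta}{\varepsilon N}.
    \end{equation}
    With $N'=2\lfloor N/2\rfloor$, the set $Y_L:=Y\cap[-L+4,L-4]$ has at least $(1+\varepsilon)8BL/N'-o(L)$ elements as $L\to\infty$.

    Apply Corollary~\ref{cor:typical} to $F$ and to $W$ with $K=\kappa N$. We choose $\kappa=C/\varepsilon\geq1$ so that the two exceptional sets have total length at most $\varepsilon BL/N$. For all but at most $\varepsilon BL/N'$ points $y\in Y_L$, the interval $[y-1,y+1]$ contains a point outside both sets. For these $y$ and large $L$, the functions $F(y+\cdot)$ and $W(y+\cdot)$ are $129\kappa N$-doubling at scale $16$.

    By \eqref{eq:scaled}, we can choose $\delta$, depending only on $\varepsilon$, so that Lemma~\ref{lem:local} applies at each such $y$ with the parameters $\varepsilon/2$ and $129\kappa$. It gives $v\not\equiv-\infty$ and $\mu(y+\bbD_4)\geq(1-\varepsilon/2)N'$. These discs are disjoint and lie in $\bbD_L$. Hence
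    \[
        \liminf_{L\to\infty}\frac{\mu(\bbD_L)}L\geq\left(1-\frac\varepsilon2\right)(8+7\varepsilon)B>8B.
    \]
    But the function \eqref{eq:v} satisfies $v(z)\leq4\pi B\abs{\Im z}+O(1)$. By \eqref{eq:count}, the limit inferior is at most $8B$.
\end{proof}

For widely spaced bins, this argument meets an obstacle. The functions $\rme^{\pi z/c}\pm\rmi$ have equal moduli on all of $\bbR+\rmi c\bbZ$, and $F/G$ may resemble their quotient over long stretches. We remove such periodic behaviour by taking a difference with step $2\rmi c$. That two lines of equal modulus force periodicity is the idea behind \cite{W2}. We localise this idea: each pair of bins at distance $c$ forces rapid variation, near that pair, of one and the same function.

\begin{theorem}[Main result: arbitrary spacing]\label{thm:spacing}
    There is an absolute constant $\gamma>0$ with the following property. Let $p\in[1,\infty]$ and $B,c>0$. Let $J\subset\bbR$ consist of $N\geq1$ points with mutual distances at least $c$, and put $\Omega=J\cup(J+c)$. Let $M\geq1/\gamma$ be an integer such that
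    \[
        a:=\frac{\gamma MN}B\geq\diam\Omega.
    \]
    Let $X\subset\bbR$ be such that every interval of length $a$ contains $M$ points of $X$ which lie within distance $c/10$ of each other. For $f,g\in\PW_B^p$, the following are equivalent:
    \begin{enumerate}
        \item $f\sim g$,
        \item $\abs{\calG f}=\abs{\calG g}$ on $X\times\Omega$.
    \end{enumerate}
\end{theorem}

\begin{proof}
    We may assume that $c=1$ and $\Omega\subset[0,a]$, so that $a\geq N$. Put
    \[
        \lambda:=\gamma M\geq1,\qquad r:=4a\geq4,\qquad n:=Ba=\lambda N\leq\lambda r.
    \]
    The constants $C$ below do not depend on $\gamma$. Suppose that item~2 holds and item~1 fails. For small $\gamma$, Lemma~\ref{lem:independent} shows that $U:=\rmi(F-G)$ and $V:=F+G$ are linearly independent. They satisfy $\Im(U\overline V)=\abs F^2-\abs G^2=0$ on $X+\rmi\Omega$.

    Let $R:=U/V$. For $l\in\Omega$, define
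    \begin{gather*}
        u_l(z):=R(z+\rmi l)-R^*(z-\rmi l)=\frac{A_l(z)}{V_l(z)},\qquad V_l(z):=V(z+\rmi l)V^*(z-\rmi l),\\
        E(z):=R(z+\rmi)-R(z-\rmi)=\frac{Z(z)}{V(z+\rmi)V(z-\rmi)}.
    \end{gather*}
    The numerators $A_l$ and $Z$ are entire and $O(\rme^{4\pi B\abs z})$, and $A_l$ vanishes on $X$. Direct substitution gives
    \begin{align}
        u_l(z+\rmi)-u_l(z-\rmi)&=E(z+\rmi l)+E^*(z-\rmi l),&&l\in\Omega,\label{eq:jump}\\
        u_{j+1}(z+\tfrac\rmi2)-u_j(z-\tfrac\rmi2)&=E(z+\rmi j+\tfrac\rmi2),&&j\in J.\label{eq:back}
    \end{align}
    We will bound $u_l$ through $E$ by \eqref{eq:jump}, gaining a factor exponentially small in $M$, and then return to $E$ by \eqref{eq:back}.

    Note that $Z\not\equiv0$. Otherwise $R$ has period $2\rmi$. For $w$ with $V(w)\neq0$, the nonzero function $\rme^{2\pi\rmi Bz}(U(z)-R(w)V(z))$ then vanishes on $w+2\rmi\bbN$. It is bounded in the upper half-plane, so this violates the Blaschke condition.

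    \emph{Step 1: choice of a group of times.} Apply Corollary~\ref{cor:typical} to $V$, $Z$ and the at most $2N$ nonzero functions $A_l$. Take $K=CB$ so large that each exceptional set has length at most $10^{-3}L$. By averaging, some $x'\in[-L,L]$ is exceptional neither for $V$ nor for $Z$, and is exceptional for at most $N/100$ of the $A_l$. Choose $M$ points of $X\cap[x',x'+a]$ as in the hypothesis. After a real translation, they are $x_1,\dots,x_M\in[0,\frac1{10}]$, and $\abs{x'}\leq a$. If $L$ was large, then $V$ and $Z$ are now $Cn$-doubling at scale $r$. Moreover, for all but at most $N/50$ elements $j\in J$,
    \begin{equation}\label{eq:goodj}
        \text{each of $A_j$ and $A_{j+1}$ is zero or $Cn$-doubling at scale $r$.}
    \end{equation}

    \emph{Step 2: choice of a pair of bins.} Apply Lemma~\ref{lem:growth} to $V$ and $Z$ on the imaginary axis. Take $K=C\lambda$ so large that the union $\rmi\calE$ of the two exceptional sets has length at most $10^{-4}N$. The intervals $[j-2,j+3)$, $j\in J$, cover no point more than five times. So at most $N/20$ of them meet $\calE$ in a set of length $1/100$ or more. Fix a $j\in J$ for which this does not happen and for which \eqref{eq:goodj} holds. There is then an $\eta\in(0,\frac1{20})$ such that none of the \emph{good heights}
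    \[
        j+\tfrac k2\pm\eta,\qquad k=-2,\dots,4,
    \]
    belongs to $\calE$. All of them have modulus at most $r$.

    Put $z_0:=\rmi(j+\frac12+\eta)$. Multiplying $U$ and $V$ by positive constants, we arrange that $\abs{V(z_0)}=\abs{Z(z_0)}=1$. For $\abs x\leq2r$ and every good height $y$, Lemma~\ref{lem:growth} gives
    \[
        \rme^{-C\lambda(1+\abs x)}\leq\abs{V(x+\rmi y)},\ \abs{Z(x+\rmi y)}\leq\rme^{C\lambda(1+\abs x)}.
    \]
    In particular,
    \begin{equation}\label{eq:Elower}
        \abs{E(z_0)}\geq\rme^{-C\lambda}.
    \end{equation}
    Let $l\in\{j,j+1\}$. The heights $l\pm\eta$ and $l\pm\eta\pm1$ are good, so \eqref{eq:jump} yields
    \begin{equation}\label{eq:jumpbound}
        \abs{u_l(x+\rmi\eta+\rmi)-u_l(x+\rmi\eta-\rmi)}\leq\rme^{C\lambda(1+\abs x)},\qquad\abs x\leq2r.
    \end{equation}
    We claim that, for small $\gamma$,
    \begin{equation}\label{eq:claim}
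        \abs{u_l(\rmi\eta\pm\tfrac\rmi2)}\leq\rme^{C\lambda}(8/9)^M.
    \end{equation}
    Together with \eqref{eq:back} and \eqref{eq:Elower}, this gives $1\leq\rme^{C\gamma M}(8/9)^M$, which is false for small $\gamma$. It remains to prove \eqref{eq:claim}, and we may assume that $A_l\not\equiv0$.

    \emph{Step 3: removal of zeros and poles.} Take $\rho\in[r,2r]$ from item~3 of Lemma~\ref{lem:doubling}, applied to $V$, and consider the rectangles
    \[
        S:=\{\abs{\Re z}\leq\rho,\ \abs{\Im z-\eta}\leq1\},\qquad S':=\{\abs{\Re z}\leq\tfrac r2,\ \abs{\Im z-\eta}\leq\tfrac12\}.
    \]
    The function $s(z):=\sinh(\pi z/2)$ satisfies $s(z+2\rmi)=-s(z)$ and
    \begin{equation}\label{eq:sinh}
        \abs{s(x+\rmi y)}^2=\sinh^2\tfrac{\pi x}2+\sin^2\tfrac{\pi y}2,\qquad
        \abs{\sin\tfrac{\pi y}2}\leq\frac{\abs{s(x+\rmi y)}}{\cosh\frac{\pi x}2}\leq1.
    \end{equation}
    With $w$ running through the zeros of $V_l$ in $S$, put
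    \[
        \Pi(z):=\prod_{m=1}^Ms(z-x_m),\qquad Q(z):=\prod_w\frac{s(z-w)}{\cosh(\pi\Re w/2)},\qquad\Phi:=\frac{u_lQ}\Pi.
    \]
    Since $A_l(x_m)=0$ for all $m$, the function $\Phi$ is holomorphic near $S$.

    The zeros $w$ come from zeros of $V$ whose imaginary parts are within distance $1$ of $l\pm\eta$. By item~3 of Lemma~\ref{lem:growth}, there are at most $C\lambda$ of them. The same item, at the good heights $l\pm\eta\pm\frac12$, shows that $\sum_w\log^+(1/\abs{y-\Im w})\leq C\lambda$ for $y=\eta\pm\frac12$. Now use \eqref{eq:sinh} and the inequality $\abs{\sin(\pi t/2)}\geq\abs t/3$ for $\abs t\leq\frac32$. We obtain
    \begin{equation}\label{eq:Q}
        \abs{Q(z)}\leq\rme^{C\lambda\abs{\Re z}}\ \ (z\in\bbC),\qquad\abs{Q(z)}\geq\rme^{-C\lambda(1+\abs{\Re z})}\ \ (\Im z=\eta\pm\tfrac12).
    \end{equation}
    Since $0<\eta<\frac1{20}$ and $0\leq x_m\leq\frac1{10}$, \eqref{eq:sinh} also gives
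    \begin{equation}\label{eq:Pi}
        \abs{\Pi(x+\rmi\eta+\rmi)}\geq\bigl(0.9\,\rme^{\abs x/20}\bigr)^M\ \ (x\in\bbR),\qquad\abs{\Pi(\rmi\eta\pm\tfrac\rmi2)}\leq0.8^M.
    \end{equation}

    \emph{Step 4: a Cauchy integral.} Let $\kappa(z)$ be $\frac\pi2\coth\frac{\pi z}2$ or $\frac\pi2/\sinh\frac{\pi z}2$, chosen so that $\zeta\mapsto\kappa(\zeta-z)Q(\zeta)/\Pi(\zeta)$ has period $2\rmi$. For $z\in S'$, the residue theorem gives
    \[
        \Phi(z)=\frac1{2\pi\rmi}\oint_{\partial S}\Phi(\zeta)\kappa(\zeta-z)\dd\zeta,
    \]
    and $\abs{\kappa(\zeta-z)}\leq C$ on $\partial S$ by \eqref{eq:sinh}. By periodicity, the two horizontal sides combine into one integral, in which $u_l$ appears only through the difference in \eqref{eq:jumpbound}. For small $\gamma$, the bounds \eqref{eq:jumpbound}, \eqref{eq:Q} and \eqref{eq:Pi} show that their contribution is at most
    \[
        \rme^{C\lambda}\,0.9^{-M}\int_\bbR\rme^{(C\lambda-M/20)\abs x}\dd x\leq\rme^{C\lambda}\,0.9^{-M}.
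    \]

    To handle the vertical sides, use \eqref{eq:goodj} and Lemma~\ref{lem:doubling} to find a point $z_1\in[0,\frac r2]+\rmi(\eta+\frac12)\subset S'$ with $\abs{A_l(z_1)}\geq\rme^{-Cn}\norm{A_l}_{4r}$. Let $\zeta$ lie on a vertical side. The choice of $\rho$ gives $\abs{V_l(z_1)}\leq\rme^{Cn}\abs{V_l(\zeta)}$. With \eqref{eq:sinh}, \eqref{eq:Q}, $r\geq4$ and $n\leq\lambda r$, we get
    \[
        \abs{\frac{\Phi(\zeta)}{\Phi(z_1)}}\leq\rme^{Cn+C\lambda r}\left(\frac{\cosh(\pi r/4)}{\sinh(\pi(r-\frac1{10})/2)}\right)^M\leq\rme^{C\lambda r-Mr/2}\leq\rme^{-M}
    \]
    for small $\gamma$. Altogether,
    \[
        \max_{S'}\abs\Phi\leq\rme^{C\lambda}\,0.9^{-M}+C\rme^{-M}\max_{S'}\abs\Phi.
    \]
    As $M\geq1/\gamma$, the last term can be absorbed into the left-hand side. Finally, evaluate $u_l=\Phi\Pi/Q$ at $\rmi\eta\pm\frac\rmi2$ and use \eqref{eq:Q} and \eqref{eq:Pi}. This proves \eqref{eq:claim}.
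\end{proof}

\begin{remark}
    Equispaced times cannot be used below the rate $4B$, however many bins there are. This follows from the construction in \cite{AW}. For $b>\frac1{4B}$, take $0\neq\psi\in\PW^\infty_{B-1/(4b)}$. The two functions $\psi(z)(\cos\frac{\pi z}{2b}\pm\sin\frac{\pi z}{2b})$ are inequivalent, lie in $\PW_B^\infty$, and have the same modulus on $b\bbZ+\rmi\bbR$.
\end{remark}

We turn to lower bounds. The first two rest on a topological obstruction, as do the finite-dimensional bounds in \cite{HMW,WX}. The third is the complement property argument of \cite{BCE}.

\begin{theorem}[Necessary rates]\label{thm:lower}
    Let $B>0$, let $\Omega\subset\bbR$ have $N\geq2$ elements, and let $X\subset\bbR$ be uniformly discrete. Assume one of the following:
    \begin{enumerate}
        \item $X$ is periodic and $D(X)<8B/N$,
        \item $X$ is periodic, $\Omega$ is symmetric about some point, and $D(X)<4B/\lfloor N/2\rfloor$,
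        \item $\uud(X)<4B/N$.
    \end{enumerate}
    There are then $f,g\in\PW_B^\infty$ with $f\not\sim g$ and $\abs{\calG f}=\abs{\calG g}$ on $X\times\Omega$.
\end{theorem}

\begin{proof}
    For the first two cases we use a theorem of Hopf \cite{H}: if a bilinear map $\bbR^d\times\bbR^d\to\bbR^s$ vanishes only when one of its arguments does, then $\binom sj$ is even for $s-d<j<d$. Since $\binom{2^{k+1}-1}{2^k}$ is odd, there is no such map when $d>2^k$ and $s\leq2^{k+1}-1$.

    Let $T$ be a period of $X$ and let $q\in\bbN$. In case~1, let $\calP$ be the space of trigonometric polynomials $\sum_{\abs m<BqT}c_m\rme^{2\pi\rmi mz/(qT)}$, regarded as a real vector space. Put $\alpha=4BT$ and $\beta=D(X)TN$. In case~2, translate so that $\Omega=-\Omega$, and let $\calP$ consist only of those polynomials which are real on $\bbR$. Put $\alpha=2BT$ and $\beta=D(X)T\lfloor N/2\rfloor$.

    In both cases $\beta<2\alpha$ and $\dim\calP\geq\alpha q-2$. For $P,Q\in\calP$, the condition
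    \begin{equation}\label{eq:bilinear}
        \Im(P\overline Q)=0\quad\text{on }X+\rmi\Omega
    \end{equation}
    consists of $\beta q$ real bilinear equations. In case~2 this is because $\Im(P\overline Q)$ is odd under $z\mapsto\bar z$. Add the equation $\langle P,Q\rangle=0$ for a real inner product on $\calP$. For large $k$, there is a $q$ with $\alpha q-2>2^k$ and $\beta q+1\leq2^{k+1}-1$. Hopf's theorem then provides nonzero orthogonal $P,Q$ which satisfy \eqref{eq:bilinear}.

    Take $\psi\neq0$ in $\PW_{B'}^\infty$, with $B'$ so small that $F:=\psi(P+\rmi Q)$ and $G:=\psi(P-\rmi Q)$ lie in $\PW_B^\infty$. Then $\abs F^2-\abs G^2=4\abs\psi^2\Im(P\overline Q)$ vanishes on $X+\rmi\Omega$. If $F\sim G$, the meromorphic function $P/Q$ takes only real values and is thus a real constant. This contradicts orthogonality.

    In case~3, assign the points of $X$ alternately to two sets $X_1,X_2$. Choose $B'<B/N$ with $\uud(X_k)<2B'$ for $k=1,2$. Beurling's interpolation theorem \cite{B} states that any bounded sequence on a uniformly discrete set of upper uniform density less than $2B'$ is interpolated by a bounded function with spectrum in $[-B',B']$. Prescribe the value $0$ on $X_k$ and $1$ at one further point, and multiply by a Schwartz function with small spectrum. This gives a nonzero $\psi_k\in\PW_{B/N}^\infty$ which vanishes on $X_k$. The functions $U_k(z):=\prod_{\omega\in\Omega}\psi_k(z-\rmi\omega)$ lie in $\PW_B^\infty$ and vanish on $X_k+\rmi\Omega$. If they are linearly independent, take $F=U_1+U_2$ and $G=U_1-U_2$. Otherwise take $F=U_1$ and $G=0$.
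\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
    For the first assertion, apply Theorem~\ref{thm:spacing} to the $N-1$ points $J=\{c,\dots,(N-1)c\}$, with $M=\lceil\max\{1,Bc\}/\gamma\rceil$ and $a=\gamma M(N-1)/B$. The set
    \[
        X=\tfrac a2\bbZ+\tfrac c{10M}\{0,\dots,M-1\}
    \]
    satisfies its hypothesis and has density $2M/a\leq4B/(\gamma N)$. For the second assertion, we may assume that $\varepsilon\leq\frac1{10}$. Take $\delta<\varepsilon$ as in Theorem~\ref{thm:sharp}, and apply that theorem with
    \[
        Y=\frac{\lfloor N/2\rfloor}{2(1+\varepsilon)B}\,\bbZ,\qquad t_y=\frac\delta B.
    \]
    The last assertion is case~2 of Theorem~\ref{thm:lower}, because $\PW_B^\infty\subset\PW_B^p$.
\end{proof}

Finally, the roles of time and frequency can be exchanged. The set $\Omega$ then lists window positions, and $X$ lists the frequencies which are measured at each of them.

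\begin{corollary}
    Theorems~\ref{thm:simple}, \ref{thm:sharp}, \ref{thm:spacing} and \ref{thm:lower} remain true with $L^p([-B,B])$ in place of $\PW_B^p$ and with the two factors of the sampling set interchanged.
\end{corollary}

\begin{proof}
    The map $f\mapsto F:=\calF(\rme^{-\pi(\cdot)^2}f)$ is a linear bijection from $L^p([-B,B])$ onto $\PW_B^p$, and $\abs{\calG f(\omega,x)}=2^{1/4}\rme^{-\pi\omega^2}\abs{F(x+\rmi\omega)}$. Use this identity in place of \eqref{eq:reduction}.
\end{proof}

As in \cite{GL,W1}, rotating the sampling sets gives the corresponding statements for the images of $L^p([-B,B])$ under the fractional Fourier transforms.

\begin{thebibliography}{99}

\bibitem{AW} R.~Alaifari and M.~Wellershoff. Phase retrieval from sampled Gabor transform magnitudes: counterexamples. \emph{J. Fourier Anal. Appl.}, 28, Paper No.~9, 2022.

\bibitem{BCE} R.~Balan, P.~Casazza, and D.~Edidin. On signal reconstruction without phase. \emph{Appl. Comput. Harmon. Anal.}, 20:345--356, 2006.

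\bibitem{B} A.~Beurling. Interpolation for an interval in $\bbR^1$. In \emph{The Collected Works of Arne Beurling, Vol.~2: Harmonic Analysis}. Birkh\"auser, Boston, 1989.

\bibitem{CLS} T.~Chen, H.~Lu, and W.~Sun. Sampling density for Gabor phase retrieval. arXiv:2511.13500.

\bibitem{DGLT} J.~de~Dios~Pont, J.~Greilhuber, L.~Liehr, and M.~A.~Taylor. Phase retrieval from a uniformly discrete point set. arXiv:2609.28341.

\bibitem{GL} P.~Grohs and L.~Liehr. Injectivity of Gabor phase retrieval from lattice measurements. \emph{Appl. Comput. Harmon. Anal.}, 62:173--193, 2023.

\bibitem{GLS} P.~Grohs, L.~Liehr, and I.~Shafkulovska. From completeness of discrete translates to phaseless sampling of the short-time Fourier transform. arXiv:2211.05687, version of November 2022.

\bibitem{HMW} T.~Heinosaari, L.~Mazzarella, and M.~M.~Wolf. Quantum tomography under prior information. \emph{Comm. Math. Phys.}, 318:355--374, 2013.

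\bibitem{H} H.~Hopf. Ein topologischer Beitrag zur reellen Algebra. \emph{Comment. Math. Helv.}, 13:219--239, 1940/41.

\bibitem{L} L.~Liehr. Arithmetic progressions and holomorphic phase retrieval. arXiv:2308.05722.

\bibitem{LNWZ} B.~Liu, M.~Ning, L.~Wu, and Q.~Zhang. Phase retrieval of bandlimited signals using a Morlet wavelet and an admissible companion. arXiv:2610.39145.

\bibitem{MM} P.~Mattila and M.~S.~Melnikov. Existence and weak-type inequalities for Cauchy integrals of general measures on rectifiable curves and sets. \emph{Proc. Amer. Math. Soc.}, 120:143--149, 1994.

\bibitem{PYB} V.~Pohl, F.~Yang, and H.~Boche. Phaseless signal recovery in infinite dimensional spaces using structured modulations. arXiv:1305.2789.

\bibitem{WX} Y.~Wang and Z.~Xu. Generalized phase retrieval: measurement number, matrix recovery and beyond. \emph{Appl. Comput. Harmon. Anal.}, 47:423--446, 2019.

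\bibitem{W1} M.~Wellershoff. Injectivity of sampled Gabor phase retrieval in spaces with general integrability conditions. arXiv:2112.10136.

\bibitem{W3} M.~Wellershoff. Phase retrieval of entire functions and its implications for Gabor phase retrieval. arXiv:2202.03733.

\bibitem{W2} M.~Wellershoff. Sampling at twice the Nyquist rate in two frequency bins guarantees uniqueness in Gabor phase retrieval. arXiv:2206.03946.

\end{thebibliography}

\end{document}
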